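# Minimax estimation of joint tail densities from simple max-stable data, with and without the non-exceedances

Claude

*Autonomous unpublished manuscript*

## Abstract

The density of a random vector, given that all its components exceed a threshold, can be estimated by smoothing the whole sample on a logarithmic scale and then truncating. Béranger et al. (2016) proposed this method, obtained the squared error rate $n^{-4/(d+4)}$, and tested its multivariate version on max-stable data. We determine how well any estimator can do on such data.

We assume $n$ independent max-stable observations in dimension $d\ge2$, with known unit Fréchet margins, and a log-scale tail density in a sufficiently large Sobolev ball of integer order $s$. The threshold has marginal exceedance probability $p\le1/2$ and joint exceedance probability at least $q\in[p^d,p/2]$. The minimax mean integrated squared error then has exact order $\min\{1,N^{-2s/(2s+d-1)}\}$. If only the exceedances are kept, $N=nq$. With the complete sample, $N$ is larger by an explicit factor, which is $(q/p^2)\log(ep/q)$ for $q\ge p^2$, logarithmic for $p^3\le q\le p^2$, and one for $q\le p^3$. Both rates are attained by kernel estimators that do not use $q$.

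## 1 Introduction

Many damaging events require several variables to be large together, such as the day and night temperatures in a heat wave. For a random vector $X=(X_1,\dots,X_d)^\top$, these events are described by the *tail density*, which is the density of $X$ given that every component exceeds a threshold $u$. Joint exceedances are scarce, so it matters how much can be learnt about this density from the remaining observations.

Béranger et al. (2016) apply a kernel estimator to the logarithms of all the data, restrict it to the exceedance region and renormalise. They prefer this to working with the truncated sample of exceedances. For twice differentiable densities and a fixed threshold they obtain the squared error rate $n^{-4/(d+4)}$. This is the case $s=2$ of the rate $n^{-2s/(2s+d)}$, which is minimax when nothing beyond smoothness is assumed (see e.g. Goldenshluger and Lepski, 2014). However, all the targets in their multivariate simulations are max-stable, and their estimator makes no use of this. It is natural to ask what the best rate is for such targets, and how much of it is owed to the non-exceedances.

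Non-parametric inference from max-stable samples has concentrated on the Pickands dependence function, which can be estimated with error $n^{-1/2}$ (Capéraà et al., 1997; Bücher et al., 2011; see Segers, 2012, for a review). For densities, Padoan and Rizzelli (2022) prove Hellinger consistency of non-parametric Bayesian procedures. Likelihood theory for regular parametric families is developed by Dombry et al. (2016). Near independence this regularity fails: Tawn (1988, 1990) found non-standard rates there, including a bivariate normalisation by $(n\log n)^{1/2}$ which anticipates the logarithms below. We know of no earlier minimax rate for max-stable tail densities, at either a fixed or a growing threshold.

In this article we obtain that rate up to constants. We assume known unit Fréchet margins, and that the log-scale tail density lies in a sufficiently large Sobolev ball of integer order $s$. Let $p\le 1/2$ be the marginal exceedance probability, and let $q\in[p^d,p/2]$ be a lower bound on the joint one. Define

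$$
\rho(x)=\min\{1,\,x^{-2s/(2s+d-1)}\},\qquad
G(p,q)=\begin{cases}
(q/p^2)\log(ep/q), & p^2\le q\le p,\\
\log(eq/p^3), & p^3\le q\le p^2,\\
1, & q\le p^3.
\end{cases}
\tag{1}
$$

We prove that the minimax mean integrated squared error (MISE) has order $\rho(nq)$ for the truncated sample and $\rho\{nq\,G(p,q)\}$ for the complete sample. Thus max-stability removes exactly one dimension from the smoothing problem, and the non-exceedances multiply the effective sample size by $G(p,q)$.

Section 2 constructs the two estimators and states their optimality. Section 3 draws the consequences for fixed and growing thresholds, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Tail densities of max-stable distributions

### 2.1 Model and polar representation

Fix integers $d\ge2$ and $s\ge1$. Operations on vectors are componentwise. A vector $X$ is *simple max-stable* if it has unit Fréchet margins and distribution function $F(x)=\exp\{-\ell(1/x)\}$, with $\ell$ homogeneous of order one. In that case $\max_jz_j\le\ell(z)\le\sum_jz_j$. We observe $n$ independent copies of $X$.

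For a threshold $u$ common to all components, write

$$
t=1/u,\qquad p=\Pr(X_1>u)=1-e^{-t},\qquad S=\Pr(X_1>u,\dots,X_d>u).
$$

We assume $p\le1/2$, so that $p\le t\le2p$ and $t<1$. Max-stable vectors are associated (Marshall and Olkin, 1983), hence $p^d\le S\le p$.

Let $Y=\log(X/u)$, and let $g$ be the density of $Y$ given $Y\in\mathbb R_+^d=(0,\infty)^d$. Write $\|\cdot\|$ for the norm of $L_2(\mathbb R_+^d)$ and $\|g\|_s^2=\sum_{|\gamma|\le s}\|\mathsf D^\gamma g\|^2$. Our model is

$$
\mathcal F(p,q,L)=\{F\text{ simple max-stable}:\ S\ge q,\ g\text{ exists},\ \|g\|_s\le L\}.
$$

The choice $q=p^d$ places no restriction on $S$.

On the original scale the tail density is $f_{X^{[u]}}(x)=g\{\log(x/u)\}/(x_1\cdots x_d)$. For an estimator transformed in the same way,

$$
u^d\int(\hat f_{X^{[u]}}-f_{X^{[u]}})^2\,dx=\int_{\mathbb R_+^d}(\hat g-g)^2e^{-y_1-\dots-y_d}\,dy.
\tag{2}
$$

Our upper bounds concern $\|\hat g-g\|^2$, while our lower bounds use only the error on $(0,3)^d$. Both therefore hold also for (2), the rescaled $L_2$ loss of Béranger et al. (2016).

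We use the polar coordinates

$$
r=te^{-\min_jy_j}=1/\min_jx_j,\qquad v=y-(\min_jy_j)\mathbf 1 .
$$

The angle $v$ ranges over the boundary $\mathcal V$ of $\mathbb R_+^d$. This consists of $d$ faces, each a copy of $[0,\infty)^{d-1}$ with Lebesgue measure $dv$. We have $dy=dv\,dr/r$, and the exceedance region is $\{r<t\}$.

Let $(R,V)$ be the coordinates of $Y$, and put $A(v)=\ell(e^{-v})\in[1,d]$. By Lemma 1 in the Appendix, $(R,V)$ has density

$$
e^{-rA(v)}P_v(r),\qquad P_v(r)=\sum_{m=1}^d\nu_m(v)r^{m-1},\qquad \nu_m\ge0,
\tag{3}
$$

with respect to $dr\,dv$. For $d=2$ this representation goes back to Ghoudi et al. (1998). In general it follows from a formula of Dombry and Éyi-Minko (2013).

By (3), the density along each ray has finitely many parameters, so smoothing is needed only in $v$. We use the finite difference kernel (as in Goldenshluger and Lepski, 2014)

$$
K(w)=\sum_{i=1}^s(-1)^{i+1}\binom si\,i^{1-d}\,\mathbf 1\{w\in[0,i]^{d-1}\}.
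$$

Set $K_b(v,v')=b^{1-d}K\{(v'-v)/b\}$ if $v$ and $v'$ lie on the same face, and $K_b(v,v')=0$ otherwise. As $K$ is one-sided, it needs no boundary correction.

### 2.2 Estimation from the complete sample

We carry observations into the exceedance region with a radial kernel that reproduces polynomials. For $p^d\le q\le p$, let

$$
a_m=\min(1,q/p^m),\qquad \sigma_q(r)=\sum_{m=1}^da_mr^{m-1},\qquad N(q)=nq\,G(p,q).
$$

Let $\theta_0,\dots,\theta_{d-1}$ be the first $d$ orthonormal polynomials for the measure $dr/\sigma_q(r)$ on $[0,1]$, and define

$$
\kappa_q(r,r')=\frac{\mathbf 1\{r'\le1\}}{\sigma_q(r')}\sum_{j=0}^{d-1}\theta_j(r)\theta_j(r').
$$

Then $\int_0^1\kappa_q(r,r')P(r')\,dr'=P(r)$ for every polynomial $P$ of degree less than $d$.

The exponential factor in (3) is removed with a pilot estimator. Since $F(e^v)=e^{-A(v)}$, we take

$$
\hat A(v)=-\log\max\{\hat F(e^v),\,e^{-d}\},
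$$

where $\hat F$ is the empirical distribution function of the first $\lfloor n/2\rfloor$ observations. Let $(R_i,V_i)$ be the coordinates of the other $n'=\lceil n/2\rceil$ observations. For $r<t$, put

$$
W_i(r)=r\,\kappa_q(r,R_i)\,e^{(R_i-r)\hat A(V_i)}.
$$

With bandwidth $b=N(q)^{-1/(2s+d-1)}$, our estimators of $Sg$ and $S$ are

$$
\hat h_q(r,v)=\frac1{n'}\sum_iW_i(r)K_b(v,V_i),\qquad
\hat S_q=\frac1{n'}\sum_i\int_0^tW_i(r)\,\frac{dr}r .
$$

It remains to choose $q$ from the data. Let $\mathcal Q=\{2^ip^d:\ i\ge0,\ 2^ip^d\le p\}$, and let $\hat q$ be the largest $q\in\mathcal Q$ with $\hat S_q\ge q/2$. Define $\hat g$ as the projection of $\hat h_{\hat q}/\hat S_{\hat q}$ onto the ball of radius $L$ in $L_2(\mathbb R_+^d)$. If there is no such $q$, set $\hat g=0$. This estimator depends only on the data and on $p$, $d$, $s$ and $L$.

**Theorem 1.** *Let $d\ge2$ and $s\ge1$ be integers. There is $L_0=L_0(d,s)$ such that, for each $L\ge L_0$, the following holds with constants $c,C>0$ depending only on $d,s,L$. For all $n\ge2$, $0<p\le1/2$ and $p^d\le q\le p/2$,*

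$$
c\,\rho\{N(q)\}\le\inf_{\tilde g}\sup_{\mathcal F(p,q,L)}\mathbb E\|\tilde g-g\|^2\le\sup_{\mathcal F(p,q,L)}\mathbb E\|\hat g-g\|^2\le C\rho\{N(q)\},
$$

*where the infimum is over all estimators based on the complete sample. The lower bound persists when the error is integrated over $(0,3)^d$ only.*

*Proof.* Deferred to the Appendix. ∎

### 2.3 Estimation from the truncated sample

Suppose now that only the exceedances are kept, and that there are $k$ of them. The pilot $\hat A$ is then unavailable. Instead we expand the radial density in polynomials and smooth the higher coefficients more heavily, in the manner of hyperbolic cross approximation (Dũng et al., 2018).

Put $\tau=r/t$ and $T_i=R_i/t$. Let $\phi_0,\phi_1,\dots$ be the orthonormal polynomials for $\tau\,d\tau$ on $[0,1]$. With $b_j=(j+1)^2k^{-1/(2s+d-1)}$, define

$$
\check g(\tau,v)=\tau\sum_{j\ge0}\check c_j(v)\phi_j(\tau),\qquad
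\check c_j(v)=\frac1k\sum_{i=1}^kT_i\phi_j(T_i)K_{b_j}(v,V_i).
$$

Set $\check g=0$ if $k=0$. The proof of the next result shows that the series converges in $L_2$ almost surely.

**Theorem 2.** *Under the conditions of Theorem 1,*

$$
c\,\rho(nq)\le\inf_{\tilde g}\sup_{\mathcal F(p,q,L)}\mathbb E\|\tilde g-g\|^2\le\sup_{\mathcal F(p,q,L)}\mathbb E\|\check g-g\|^2\le C\rho(nq),
$$

*where the infimum is over all estimators that depend on the data only through the joint exceedances. The lower bound persists when the error is integrated over $(0,3)^d$ only.*

*Proof.* Deferred to the Appendix. ∎

## 3 Fixed and growing thresholds

Throughout this section the assumptions of Theorem 1 are in force.

At a fixed threshold with $s=2$, both theorems give the rate $n^{-4/(d+3)}$. In the bivariate case the rate $n^{-2/3}$ of the transformation kernel estimator can therefore be improved to $n^{-4/5}$, and no further. At a fixed threshold the non-exceedances affect only the constant.

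The two samples differ when $p\to0$. Write $q=p^{1/\eta}$ for a fixed $\eta\in[1/d,1)$, a finite-threshold analogue of the coefficient of Ledford and Tawn (1996). The orders of the effective sample sizes are as follows.

| Joint exceedance level | Truncated sample | Complete sample |
|---|---|---|
| $q=p/2$ | $np$ | $n$ |
| $1/2<\eta<1$ | $np^{1/\eta}$ | $np^{2/\eta-2}\log(1/p)$ |
| $1/3<\eta\le1/2$ | $np^{1/\eta}$ | $np^{1/\eta}\log(1/p)$ |
| $\eta\le1/3$ | $np^{1/\eta}$ | $np^{1/\eta}$ |

Uniformly consistent estimation is possible exactly when the relevant entry diverges. For example, take $q=p^{3/2}$. The truncated sample requires $pn^{2/3}\to\infty$. In contrast, $\hat g$ is still consistent at $p=1/n$, where the expected number of joint exceedances can be of order $n^{-1/2}$. When $S$ is unrestricted, so that $q=p^d$, the non-exceedances multiply the effective sample size by $\log(e/p)$ for $d=2$, and by at most a constant for $d\ge3$.

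The transitions have a simple interpretation. In the Poisson representation of $X$, the $m$th term of (3) corresponds to the components being produced by $m$ distinct points, or storms. Our lower bound chiefly perturbs the one-storm term. Observations with radius in $[r,2r]$ carry information about this perturbation in proportion to $r/\sigma_q(r)$. This ratio increases with $r$ while one-storm events dominate, is flat while two-storm events dominate, and decreases once three or more storms dominate. The logarithm in (1) counts the dyadic intervals in the flat range. When $q\le p^3$, the decrease has already begun at the threshold.

## 4 Discussion

Theorems 1 and 2 quantify the benefit of using the whole sample when the data are simple max-stable. It ranges from a constant factor to the recovery of all $n$ observations, and is determined by the position of $q$ relative to $p^2$ and $p^3$. The theorems also show that max-stability removes only one dimension from the curse of dimensionality.

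The lower bounds remain valid in any larger model, including one with unknown margins. The upper bounds require known margins, independent observations and exact max-stability. They also require a known smoothness order and, for $\hat g$, a known radius $L$. Exact max-stability is particularly important for $\hat g$, which extrapolates along rays. We make no claim for data that merely lie in a max-stable domain of attraction. We have not optimised constants or studied finite sample performance.

## Appendix – Proofs

Constants $c,C>0$ may change from line to line and depend only on $d,s,L$. The symbol $\asymp$ denotes two-sided bounds with such constants.

**Lemma 1.** *If $X$ is simple max-stable and $g$ exists, then (3) holds, with $\int\nu_m(v)\,dv\le C\min(1,S/p^m)$.*

*Proof.* Let $\Lambda$ be the exponent measure. Thus $X$ is the componentwise maximum of a Poisson process with intensity $\Lambda$, and $\Lambda(aB)=a^{-1}\Lambda(B)$.

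For a partition $\pi=\{J_1,\dots,J_m\}$ of $\{1,\dots,d\}$, restrict $\Lambda^{\otimes m}$ to the $m$-tuples whose $i$th point is strictly largest in every coordinate of $J_i$, for each $i$. Let $\mu_\pi$ be the image of this restriction on $(0,\infty)^d$ under the componentwise maximum. By Dombry and Éyi-Minko (2013, Theorem 3.1), in the form of Dombry et al. (2016, Equation (7)),

$$
\Pr(X\in dx)=e^{-\ell(1/x)}\sum_\pi\mu_\pi(dx).
$$

Let $\mu_m$ be the sum of the $\mu_\pi$ over partitions with $m$ blocks. Then $\mu_m(aB)=a^{-m}\mu_m(B)$, so

$$
\mu_m(R\le r,\ V\in E)=r^m\mu_m(R\le1,\ V\in E).
$$

Since $\ell(1/x)=rA(v)\le d$ for $r\le1$, we have $\mu_m(R\le1)\le e^d$ and $t^m\mu_m(R\le1)\le e^dS$. Hence $\mu_m=r^{m-1}dr\,\nu_m(dv)$, where the measure $\nu_m$ has the stated mass.

If $E\subset\mathcal V$ is a null set, then $\Pr(R<t,V\in E)=0$ because $g$ exists. This forces $\nu_m(E)=0$, so $\nu_m$ has a density. ∎

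For a function $f$ on $\mathcal V$, write $K_bf(v)=\int K_b(v,v')f(v')\,dv'$. For $w\in[0,\infty)^{d-1}$, define on each face

$$
\Delta_w^sf(v)=\sum_{i=0}^s(-1)^{s-i}\binom si f(v+iw).
$$

These operators act on functions of $(r,v)$ with $r$ held fixed.

**Lemma 2.**

*(i) For $b>0$,*

$$
K_bf-f=(-1)^{s+1}\int_{[0,1]^{d-1}}\Delta^s_{bw}f\,dw,
$$

$$
\int K_b(v,v')^2\,dv\le Cb^{1-d},\qquad \int(K_bf)^2\,dv\le Cb^{1-d}\Big(\int|f|\,dv\Big)^2 .
$$

*If $\|g\|_s\le L$, then $\|\Delta_w^sg\|\le C|w|^s$ and $\|K_bg-g\|\le Cb^s$.*

*(ii) For $p^d\le q\le p$ and $0\le r\le t$,*

$$
I_q:=\int_0^1\frac{dr'}{\sigma_q(r')}\asymp\frac{p^2G(p,q)}q,\qquad
\int_0^1\kappa_q(r,r')^2\sigma_q(r')\,dr'\le\frac C{I_q}.
$$

*Proof.* (i) The identity and the first bound follow by changes of variable. The second bound follows from the first by Minkowski's inequality.

On each face, a shift of $v$ by $w$ at fixed $r$ translates $y$ by a vector with non-negative entries. This translation maps $\mathbb R_+^d$ into itself. Writing $\Delta_w^sg$ as an $s$-fold integral of the $s$th directional derivative gives $\|\Delta_w^sg\|\le C|w|^s\|g\|_s$. The last bound then follows from the identity.

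(ii) Note that $a_1=q/p$. There are three cases.

- If $q\ge p^2$, then $\sigma_q(r)\asymp a_1+r$ on $[0,1]$, so $I_q\asymp\log(ep/q)$.
- If $p^3\le q<p^2$, then $d\ge3$, $a_1=pa_2$ and $p\le a_2<1$. Thus $\sigma_q(r)\asymp(p+r)(a_2+r)$. Splitting the integral at $p$ and $a_2$ gives $I_q\asymp a_2^{-1}\log(ea_2/p)$.
- If $q<p^3$, then $\sigma_q(r)\ge a_1(1+r^2/p^2)$ everywhere, and $\sigma_q\le da_1$ on $[0,p]$. Hence $I_q\asymp p/a_1$.

Each case agrees with (1).

By orthonormality, the second integral is the reciprocal of a Christoffel function (see Nevai, 1986):

$$
\sum_j\theta_j(r)^2=\sup_{P\neq0,\ \deg P<d}\frac{P(r)^2}{\int_0^1P^2/\sigma_q}.
$$

Let $i_0$ be the largest integer with $2^{-i_0}\ge t$. Partition $[0,1]$ into $[0,2^{-i_0}]$ and the intervals $[2^{-i-1},2^{-i}]$ for $0\le i<i_0$. On each piece $J$, the function $\sigma_q$ varies by a bounded factor. For the first piece this is because $2^{-i_0}\le4p$ and $a_m\le a_1p^{1-m}$.

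Each piece contains $[x/2,x]$, where its right endpoint $x$ is at least $r$. Rescaling and equivalence of norms on polynomials give $P(r)^2\le C|J|^{-1}\int_JP^2$. Consequently

$$
P(r)^2\int_J\frac1{\sigma_q}\le C\int_J\frac{P^2}{\sigma_q}.
$$

Summing over $J$ finishes the proof. ∎

**Lemma 3.** *Let $X$ be simple max-stable with $\|g\|_s\le L$, and let $p^d\le q\le p$. With $M_q=q(q+S)/N(q)$,*

$$
\mathbb E\|\hat h_q-Sg\|^2\le C(S^2b^{2s}+M_qb^{1-d}),\qquad \mathbb E(\hat S_q-S)^2\le CM_q .
$$

*Proof.* Kiefer (1961) showed that the empirical distribution function of $m$ independent observations in $\mathbb R^d$ satisfies $\Pr(m^{1/2}\|\hat F-F\|_\infty>x)\le C_de^{-x^2}$. Since $\|\hat A-A\|_\infty\le e^d\|\hat F-F\|_\infty$, we get $\mathbb E\|\hat A-A\|_\infty^2\le C/n$. Also $0\le\hat A\le d$.

By Lemma 1, for $r'\le1$ the integral $\int P_v(r')\,dv$ is bounded both by $C$ and by $C(1+S/q)\sigma_q(r')$. Put $B=(1+S/q)/I_q$. For $r<t$, Lemma 2(ii) and the Cauchy–Schwarz inequality give

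$$
\iint\kappa_q(r,r')^2P_v(r')\,dr'dv\le CB,\qquad
\Big\{\iint|\kappa_q(r,r')|P_v(r')\,dr'dv\Big\}^2\le CB.
\tag{4}
$$

The first bound implies

$$
\mathbb E\{W_i(r)^2\mid\hat A\}\le Cr^2B.
\tag{5}
$$

By (3), $\mathbb E(\hat h_q\mid\hat A)=K_b\tilde h$, where

$$
\tilde h(r,v)=re^{-r\hat A(v)}\int_0^1\kappa_q(r,r')\,e^{r'\{\hat A(v)-A(v)\}}P_v(r')\,dr'.
$$

The reproducing property shows that replacing $\hat A$ by $A$ in this formula yields $h:=re^{-rA(v)}P_v(r)=Sg$. The second bound in (4) therefore gives

$$
\mathbb E\Big\{\int|\tilde h-h|(r,v)\,dv\Big\}^2\le Cr^2B/n.
\tag{6}
$$

Now decompose

$$
\hat h_q-h=(\hat h_q-K_b\tilde h)+K_b(\tilde h-h)+(K_bh-h).
$$

By (5), (6) and Lemma 2(i), each of the first two terms has expected squared norm at most

$$
Cb^{1-d}\,\frac Bn\int_0^tr^2\,\frac{dr}r\le Cb^{1-d}\,\frac{p^2B}n\le Cb^{1-d}M_q .
$$

The last term has norm at most $CSb^s$.

Similarly, (5) and (6) show that $(n')^{-1}\sum_iW_i(r)-\int h(r,v)\,dv$ has root mean square at most $Cr(B/n)^{1/2}$. Integrate against $dr/r$ on $(0,t)$ and apply Minkowski's inequality to obtain the bound for $\hat S_q$. ∎

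The next lemma supplies the distributions used in both lower bounds.

**Lemma 4.** *There are $b_0,L_0,c,C>0$, depending only on $d$ and $s$, with the following property. Let $p^d\le q\le p/2$, and let $b\le b_0$ with $1/b$ an integer. Then there are a positive density $f_0$ on $\mathbb R^d$ and functions $\delta_\iota$, $1\le\iota\le b^{1-d}$, with disjoint supports, such that:*

*(a) For every binary vector $\omega$, the function $f_\omega=f_0+\sum_\iota\omega_\iota\delta_\iota$ is the density of $Y$ under a distribution in $\mathcal F(p,q,L_0)$. All these distributions have the same joint exceedance probability $S_0$.*

*(b) $S_0^{-2}\int_{(0,3)^d}\delta_\iota^2\ge cb^{2s+d-1}$.*

*(c) $\int_{\mathbb R^d}\delta_\iota^2/f_0\le Cq\,G(p,q)\,b^{2s+d-1}$ and $\int_{\mathbb R_+^d}\delta_\iota^2/f_0\le Cq\,b^{2s+d-1}$.*

*Proof.* Write $z=te^{-y}$ and $U(y)=\ell(z)$, so that $\Pr(Y\le y)=e^{-U(y)}$. Let $\partial_J$ denote one differentiation in each $y_j$, $j\in J$. For smooth $U$, the full mixed derivative of $e^{-U}$ is

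$$
f=e^{-U}\sum_\pi\prod_{J\in\pi}(-\partial_JU),
\tag{7}
$$

where $\pi$ runs over the partitions of $\{1,\dots,d\}$.

*Step 1: the base distribution.* Choose $\beta=\beta(d)>1$ so that

$$
\chi:=\sum_{J\ne\emptyset}(-1)^{|J|+1}|J|^{1/\beta}\ge3/4 .
$$

This is possible because $\chi\to1$ as $\beta\to\infty$. Put $\Gamma_m(z)=(\sum_{j\ge m}z_j^\beta)^{1/\beta}$, and take the asymmetric logistic model (Tawn, 1990)

$$
\ell_0(z)=\sum_{m=1}^d\alpha_m\Gamma_m(z)+\sum_{j=1}^d\lambda_jz_j .
$$

The weights are

$$
\alpha_1=\tfrac43a_1\le\tfrac23,\qquad \alpha_m=\frac{a_m}{6d}\quad(m\ge2),\qquad \lambda_j=1-\sum_{m\le j}\alpha_m\in[\tfrac16,1].
$$

This model is simple max-stable. Denote its associated quantities by $U_0,f_0,S_0,g_0$.

By inclusion–exclusion, its exponent measure gives $(u,\infty)^d$ mass at least $\alpha_1\chi t\ge a_1t$. One Poisson point in this set suffices for a joint exceedance, so

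$$
S_0\ge1-e^{-a_1t}\ge a_1(1-e^{-t})=q .
$$

For an upper bound, represent $X$ as the maximum of independent vectors $X^{(m)}$ and variables $\xi_j$, corresponding to the terms $\alpha_m\Gamma_m$ and $\lambda_jz_j$. Let $m$ be the least index for which some component of $X^{(m)}$ exceeds $u$, with $m=d+1$ if there is none. A joint exceedance requires $\xi_1,\dots,\xi_{m-1}>u$. Since $a_mp^m\le q$ and $p^d\le q$,

$$
q\le S_0\le\sum_{m=1}^dd\alpha_mt^m+t^d\le Cq.
\tag{8}
$$

For non-empty $J\subset\{m,\dots,d\}$, differentiation gives

$$
-\partial_J\Gamma_m=\Big\{\prod_{i=1}^{|J|-1}(i\beta-1)\Big\}\,\Gamma_m^{1-\beta|J|}\prod_{j\in J}z_j^\beta .
\tag{9}
$$

By (7), $f_0$ is therefore a non-negative combination of terms, each equal to $e^{-U_0}$ times powers of the $z_j$ and $\Gamma_m$, with exponents bounded in terms of $d$. Each derivative of positive order of $\log z_j$ and $\log\Gamma_m$ is bounded. On $\mathbb R_+^d$, so is each derivative of $U_0$. Hence $|\mathsf D^\gamma g_0|\le Cg_0$ for $|\gamma|\le s$.

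In particular $\log g_0$ is Lipschitz, so $g_0(y)\le C\int_{y+[0,1]^d}g_0\le C$. It follows that $\|g_0\|_s^2\le C\int g_0^2\le C$.

*Step 2: the perturbations.* Consider the region $\mathcal B\subset\mathbb R^d$ where $v=(y_j-y_d)_{j<d}\in[1,2]^{d-1}$. There $r=z_d$, $z_j\asymp r$ for all $j$, and $U_0\ge r$. By (9), on $\mathcal B$ we have

$$
ca_1r\le-\partial_JU_0\le Cr,\qquad -\partial_{\{j\}}U_0\ge cr,\qquad -\partial_{\{m,\dots,d\}}U_0\ge ca_mr.
\tag{10}
$$

Keeping only the partitions $\{1\},\dots,\{m-1\},\{m,\dots,d\}$ in (7), for $1\le m\le d$, yields

$$
f_0\ge c\,e^{-U_0}\,r\,\sigma_q(r)\quad\text{on }\mathcal B.
\tag{11}
$$

Divide $[1,2]^{d-1}$ into cubes $v_\iota+[0,b]^{d-1}$. Fix a non-zero smooth function $\psi$ with compact support in $(0,1)^{d-1}$. Define

$$
\zeta_\iota(y)=\varepsilon a_1b^{s+d}\,r\,\psi\{(v-v_\iota)/b\}
$$

on $\mathcal B$, and $\zeta_\iota=0$ elsewhere. Put $U_\omega=U_0+\sum_\iota\omega_\iota\zeta_\iota$. The $\zeta_\iota$ are smooth, have disjoint supports, and satisfy

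$$
|\mathsf D^\gamma\zeta_\iota|\le C\varepsilon a_1b^{s+d-|\gamma|}\,r,\qquad|\gamma|\le s+d.
\tag{12}
$$

By (10) and (12), we may fix $\varepsilon=\varepsilon(d,s)>0$ so that $|U_\omega-U_0|\le U_0/4$ and $-\partial_JU_\omega\ge0$ for all non-empty $J$. Then $e^{-U_\omega}$ has the limits of a distribution function, and its mixed derivative $f_\omega$ is non-negative by (7). So it is a distribution function.

The perturbations vanish when $\max_jy_j-\min_jy_j>2$, so the margins are unchanged. Also $U_\omega(y+a\mathbf 1)=e^{-a}U_\omega(y)$. The corresponding $X$ is therefore simple max-stable.

By inclusion–exclusion, $S$ depends only on the values of $U$ at points with coordinates in $\{0,\infty\}$. The perturbations vanish at those points, so $S=S_0$ for every $\omega$.

*Step 3: the perturbed densities.* As the supports are disjoint, (7) gives $f_\omega=f_0+\sum_\iota\omega_\iota\delta_\iota$, where

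$$
\delta_\iota=e^{-U_0}\Big\{e^{-\zeta_\iota}\sum_\pi\prod_{J\in\pi}(-\partial_JU_0-\partial_J\zeta_\iota)-\sum_\pi\prod_{J\in\pi}(-\partial_JU_0)\Big\}.
$$

Expand this expression and differentiate at most $s$ times. Every term contains either $e^{-\zeta_\iota}-1$ or a derivative of $\zeta_\iota$ of order at most $s+d$. For $r<t$ the other factors are bounded. By (12), $|\mathsf D^\gamma\delta_\iota|\le Ca_1r$ there. Thus

$$
\|(f_\omega-f_0)/S_0\|_s^2\le C(a_1/q)^2\int_0^tr\,dr\le C,
$$

which completes the proof of (a).

Next put $\psi_*=\partial_1\cdots\partial_{d-1}\psi$ and $\Psi=\sum_{j<d}\partial_j\psi_*$. The function $\Psi$ is not identically zero, since its Fourier transform is that of $\psi$ times a non-zero polynomial. Direct differentiation gives

$$
-\partial_{\{1,\dots,d\}}\zeta_\iota=\varepsilon a_1b^sr\,(\Psi+b\psi_*)\{(v-v_\iota)/b\}.
$$

All other terms of $\delta_\iota$ contain $e^{-\zeta_\iota}-1$ or a factor $\partial_J\zeta_\iota$ with $|J|<d$. Using (10), (12) and $|e^{-\zeta_\iota}-1|\le|\zeta_\iota|e^{U_0/4}$, we find that, for all $r>0$,

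$$
\delta_\iota=\varepsilon a_1b^sr\Big[e^{-U_0}\Psi\{(v-v_\iota)/b\}+O\big\{b(1+r)^de^{-3U_0/4}\big\}\Big].
\tag{13}
$$

The part of $\mathcal B$ with $t/e<r<t$ lies in $(0,3)^d$. There $U_0\le d$, and $a_1r/S_0\asymp1$ by (8). For $b_0$ small enough, the first term of (13) dominates in $L_2$ on this set, which proves (b).

Finally, (11) and (13) give, for $0<x\le\infty$,

$$
\int_{\{r<x\}}\frac{\delta_\iota^2}{f_0}\,dy\le Ca_1^2b^{2s+d-1}\int_0^x\frac{(1+r)^{2d}e^{-r/2}}{\sigma_q(r)}\,dr .
$$

For $x=\infty$, the last integral is at most $CI_q$ because $\sigma_q$ is increasing. Moreover $a_1^2I_q\asymp q\,G(p,q)$ by Lemma 2(ii). For $x=t$, the integral is at most $Ct/a_1$, and $a_1t\le2q$. This proves (c). ∎

**Proof of Theorem 1.**

*Upper bound.* Fix $F\in\mathcal F(p,q,L)$. By (1), the function $N$ is continuous, and $xN'(x)/N(x)\in[1,2]$ on each of its three pieces. Hence $N$ is increasing and

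$$
2N(x)\le N(2x)\le4N(x)\qquad(2x\le p).
\tag{14}
$$

As $S\ge q$, it suffices to bound the risk by $C\rho\{N(S)\}$. The loss never exceeds $4L^2$, so we may assume $N(S)\ge1$.

Let $q_0$ be the largest element of $\mathcal Q$ not exceeding $S$, so that $q_0>S/2$. Let $\mathcal E$ be the event that

$$
|\hat S_{q'}-S|\le q'/4\quad\text{for all }q'\in\mathcal Q\text{ with }q'\ge q_0 .
$$

By Lemma 3, Chebyshev's inequality and (14),

$$
\Pr(\mathcal E^c)\le\sum_{q'\ge q_0}\frac C{N(q')}\le\frac C{N(S)} .
$$

On $\mathcal E$ we have $\hat S_{q_0}\ge q_0/2$, so $\hat q\ge q_0$. Also $\hat q/2\le\hat S_{\hat q}\le S+\hat q/4$, so $\hat q\le4S$. It follows that $\hat q\in\{q_0,2q_0,4q_0\}$ and $\hat S_{\hat q}\ge S/4$. Projection does not increase the error, so on $\mathcal E$,

$$
\|\hat g-g\|\le\frac4S\Big(\|\hat h_{\hat q}-Sg\|+L\,|\hat S_{\hat q}-S|\Big).
$$

Square this, bound it by the sum over the at most three possible values of $\hat q$, and apply Lemma 3. For each such value, $M_{q'}\asymp S^2/N(S)$ and $b\asymp N(S)^{-1/(2s+d-1)}$. Together with the contribution of $\mathcal E^c$, this gives

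$$
\mathbb E\|\hat g-g\|^2\le CN(S)^{-2s/(2s+d-1)}+\frac C{N(S)}\le C\rho\{N(S)\}.
$$

*Lower bound.* We use the hypercube argument of Assouad (1983). Apply Lemma 4 with

$$
1/b=\big\lceil C_1\max\{1,N(q)\}^{1/(2s+d-1)}\big\rceil .
$$

Let $\omega$ and $\omega'$ differ only at $\iota$, with $\omega_\iota=0$. The Kullback–Leibler divergence between the two sample distributions is at most

$$
n\int\delta_\iota^2/f_0\le CN(q)\,b^{2s+d-1}.
$$

For $C_1$ large enough, $b\le b_0$ and this divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

For any estimator, consider its squared error integrated over $(0,3)^d\cap\operatorname{supp}\delta_\iota$. Its expectation, averaged over $\omega$ and $\omega'$, is at least

$$
\frac1{8S_0^2}\int_{(0,3)^d}\delta_\iota^2\ge cb^{2s+d-1}.
$$

Average over the other coordinates of $\omega$ and sum over the $b^{1-d}$ disjoint supports. The average risk is at least $cb^{2s}\ge c\rho\{N(q)\}$. ∎

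**Proof of Theorem 2.**

*Upper bound.* Given $k\ge1$, the exceedances are independent. By (3), each $(T_i,V_i)$ has density

$$
H_v(\tau)=\frac tS\,e^{-t\tau A(v)}P_v(t\tau)
$$

with respect to $d\tau\,dv$, and $g=\tau H_v(\tau)$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_*$ be the inner product and norm of $L_2([0,1],\tau\,d\tau)$, and put $c_j(v)=\langle H_v,\phi_j\rangle$. Then $\mathbb E(\check c_j\mid k)=K_{b_j}c_j$. By Parseval's identity,

$$
\|\check g-g\|^2=\sum_j\int(\check c_j-c_j)^2\,dv .
$$

Write $b=k^{-1/(2s+d-1)}$. By Lemma 1 the density of $T_i$ is bounded by $C$, so $\mathbb E\{T_i^2\phi_j(T_i)^2\}\le C$. By Lemma 2(i), and since $d\ge2$, the total integrated variance is at most

$$
\frac Ck\sum_jb_j^{1-d}\le\frac{Cb^{1-d}}k .
$$

For the bias, fix $v$ and $w$. The function $Z(\tau)=\Delta_w^sH_v(\tau)$ is annihilated by

$$
\prod_{i=0}^s\Big\{\frac d{d\tau}+tA(v+iw)\Big\}^d .
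$$

This operator has order $D=d(s+1)$, and its parameters $tA(v+iw)$ lie in $[0,d]$. The vector $\mathbf Z=(Z,Z',\dots,Z^{(D-1)})$ thus solves a linear system with a constant matrix of norm at most $C$. Hence

$$
\sup_{[0,1]}|Z^{(j)}|\le C^{j+1}|\mathbf Z(0)|\qquad(j\ge0).
$$

The norm $\|Z\|_*$ of a solution is continuous in the parameters and the initial vector. It is positive on the compact set where the parameters lie in $[0,d]$ and $|\mathbf Z(0)|=1$. Therefore $|\mathbf Z(0)|\le C\|Z\|_*$.

Since $\phi_j$ is orthogonal to polynomials of degree less than $j$, Taylor's theorem now gives

$$
|\Delta_w^sc_j(v)|=|\langle Z,\phi_j\rangle|\le\frac{C^{j+1}}{j!}\,\|Z\|_* .
$$

Also $\int\|\Delta_w^sH_v\|_*^2\,dv=\|\Delta_w^sg\|^2\le C|w|^{2s}$. By the identity in Lemma 2(i), the total integrated squared bias is at most

$$
\sum_j\Big(\frac{C^{j+1}}{j!}\Big)^2b_j^{2s}\le Cb^{2s}.
$$

The conditional risk is therefore at most $C(k+1)^{-2s/(2s+d-1)}$, and this also holds for $k=0$. Its finiteness shows that the series defining $\check g$ converges almost surely. As $k$ is binomial with parameters $n$ and $S$, we have $\mathbb E(k+1)^{-1}\le\min\{1,(nS)^{-1}\}$. Jensen's inequality gives the bound $C\rho(nS)\le C\rho(nq)$.

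*Lower bound.* Replace each non-exceedance by a fixed symbol. Every estimator under consideration is a function of these censored data. By Lemma 4(a), the symbol has probability $1-S_0$ under each $f_\omega$. The divergence between neighbouring sample distributions is then at most

$$
n\int_{\mathbb R_+^d}\delta_\iota^2/f_0\le Cnq\,b^{2s+d-1}.
$$

The lower bound argument for Theorem 1 now applies with $nq$ in place of $N(q)$. ∎
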